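\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\PI}{\mathrm{PI}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Simple Proof of the Feasibility Guarantee for\\ Prediction Intervals in Simulation Metamodeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction interval for a simulation output can be chosen from several candidates by testing their coverage on validation data. Lam and Zhang showed that safety margins computed from a Gaussian maximum give this choice a distribution-free finite-sample coverage guarantee. Their proof rests on high-dimensional Berry--Esseen theory. In this paper, we prove the full guarantee by a short, direct argument whose only imported probability estimate is the scalar Bernstein inequality. The main observation is that, for a logistic test function, the error of exchanging one observation with a Gaussian vector is offset at every point by a small constant shift. These shifts simply add up, and they also pay for estimating the covariance matrix. The same argument bounds the probability of accepting an infeasible interval in relative terms.
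\end{abstract}

\noindent\textbf{Keywords:} prediction interval, simulation metamodeling, validation, Lindeberg method, Gaussian maximum

\section{INTRODUCTION}\label{sec:intro}

A simulation metamodel can report uncertainty through an interval that is meant to contain the random output with a prescribed probability. Training usually produces many such intervals, of different widths and unknown coverage. Choosing the narrowest one whose coverage on held-out data reaches the target is unreliable, because this rule favors intervals whose coverage has been overestimated. Some safety margin is therefore needed.

Lam and Zhang \cite{LZ}, building on \cite{Chen,LQ}, take the margin from a quantile of a Gaussian maximum whose covariance is estimated from the validation data. Suppose there are $m$ candidates and $n$ validation points with $r$ replications each. Their main theorem, the Feasibility Guarantee, says that the selected intervals attain all their target levels with the nominal confidence $1-\beta$, up to two error terms. One accounts for the possibility that no candidate passes. The other, which carries the difficulty, has order
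\[
\Big(\frac{r\log^7(mn)}{n\tilde\alpha}\Big)^{1/6},
\]
where $\tilde\alpha$ is the distance of the target levels from $\{0,1\}$.

The proof in \cite{LZ} obtains this term from \cite[Lemma J.11]{Chen}, and through it from the theory of Chernozhukov, Chetverikov and Kato \cite{CCK17}. That route has three substantial components. The first is a central limit theorem over rectangles, in which a Bolthausen-type recursion raises the exponent from the $1/8$ of \cite{CCK13} to $1/6$. The second compares two Gaussian laws, one with the true covariance and one with the estimated covariance. The third is Nazarov's anti-concentration inequality \cite{Naz}.

We give a proof that needs none of these results. It is simpler in three ways. (1) One pointwise inequality, proved by a one-variable Taylor expansion and applied $n$ times, yields the exponent $1/6$. There is no recursion on the approximation error, no interpolation path, no truncation and no bound on derivative tensors. (2) The inequality tolerates a mismatch of covariances. We can thus compare the data directly with the Gaussian vector that the algorithm uses, and no comparison between two Gaussian laws is needed. (3) Anti-concentration enters once, for a centered maximum with unit variances, where it follows from a change of mean and H\"older's inequality. We make no attempt to improve the rate or to optimize constants.

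Several lines of earlier work supply ingredients. The first is Lindeberg's replacement method \cite{Lin}, which Chatterjee \cite{Cha} combined with a smooth maximum. Comparing maxima at displaced thresholds, and treating anti-concentration separately, is the approach of Deng and Zhang \cite{DZ}. The second is the recent work on sharp Gaussian approximation over rectangles \cite{LM,CCKK,HC}, which reaches the rate $n^{-1/2}$ up to logarithms by much longer arguments. Our test function is the logistic function used by Chernozhukov, Chetverikov, Kato and Koike \cite{CCKK}. The closest idea to ours is that of He and Cheng \cite{HC}, who absorb part of a Taylor error by moving the argument of a smoothed version of this function through an implicit, state-dependent entropy correction. That the first derivative of a logistic function controls the higher ones is also familiar from logistic regression \cite{Bach}. The third line is Gaussian anti-concentration \cite{Naz,CCK15}, from which we borrow the decomposition according to the maximizing coordinate. Finally, the variance bounds for replicated data, and the separate treatment of the best candidate and of candidates with very low coverage, follow \cite{LZ,Chen}; we reprove these steps. Our contribution is the constant-shift inequality of Lemma \ref{lem:step}, which we have not seen elsewhere, and the short proof built on it.

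\section{VALIDATION PROCEDURE}\label{sec:validation}

We first recall the setting and the procedure of \cite[Section 6]{LZ}, writing $n$ for the validation size called $n_v$ there. Let $\pi$ be an arbitrary joint law of an input $X$ and a real output $Y$. The candidates $\PI_1,\ldots,\PI_m$ are interval-valued functions of the input. They are trained independently of the validation data, so we regard them as fixed. Their coverage rates are
\[
\mu_j:=\CR(\PI_j)=\Prob_\pi(Y\in\PI_j(X)).
\]
The validation data consist of $n$ independent blocks $(x_i,y_{i,1},\ldots,y_{i,r})$. In each block, $x_i$ has the law of $X$, and given $x_i$ the $r$ outputs are independent draws from the law of $Y$ given $X=x_i$. Put
\[
W_{ij}:=\frac1r\sum_{l=1}^r\mathbf 1\{y_{i,l}\in\PI_j(x_i)\},\qquad \sigma_j^2:=\operatorname{Var}(W_{ij}).
\]
The vectors $W_i=(W_{i1},\ldots,W_{im})$ are then i.i.d.\ in $[0,1]^m$ with mean $(\mu_1,\ldots,\mu_m)$.

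\begin{algorithm}[ht]
\caption{Normalized validation, after Lam and Zhang \cite{LZ}}\label{alg}
\DontPrintSemicolon
\textbf{Input:} the candidates, the validation data, levels $1-\alpha_1,\ldots,1-\alpha_K\in(0,1)$, and $\beta\in(0,1/2)$.\;
\textbf{1.} Form $\hat\mu=\frac1n\sum_iW_i$ and $\hat\Sigma=\frac1n\sum_i(W_i-\hat\mu)(W_i-\hat\mu)^\top$, and set $\hat\sigma_j=\hat\Sigma_{jj}^{1/2}$.\;
\textbf{2.} With the data held fixed and $Z\sim N(0,\hat\Sigma)$, find the $(1-\beta)$-quantile $q_{1-\beta}$ of $\max\{Z_j/\hat\sigma_j:\hat\sigma_j>0\}$.\;
\textbf{3.} Say that candidate $j$ \emph{passes level $k$} if $\hat\mu_j\ge1-\alpha_k+q_{1-\beta}\hat\sigma_j/\sqrt n$.\;
\textbf{Output:} for each $k$, the index $j_k^*$ of a candidate with least average width on the validation inputs among those that pass level $k$.\;
\end{algorithm}

If every $\hat\sigma_j$ vanishes, so do the margins, and we set $q_{1-\beta}=0$. If no candidate passes some level, we count the run as a failure. The only other way for Algorithm \ref{alg} to fail is through a \emph{false acceptance}, by which we mean the event
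\[
F_\beta:=\{\text{for some $j$ and $k$, candidate $j$ passes level $k$ although }\mu_j<1-\alpha_k\}.
\]
To bound its probability, we must compare the largest standardized error among the $\hat\mu_j$ with the Gaussian maximum in Step 2.

\section{COMPARISON OF MAXIMA}\label{sec:comparison}

This section states the three lemmas that make the comparison. Covariance matrices may be singular, and a scalar added to a vector is added to every coordinate. For $z\in\R^d$ define
\[
h(z):=\frac1{1+U(z)},\qquad U(z):=\sum_{j=1}^de^{z_j}.
\]
The function $h$ is a smooth substitute for the indicator of $\{\max_jz_j\le0\}$. When all coordinates are lowered together, it increases at the rate $h(1-h)$. Its Taylor remainder carries the same factor $h(1-h)$. A shift that does not depend on $z$ can therefore compensate for the remainder at every $z$.

\begin{lemma}[Shifted Replacement]\label{lem:step}
There is a universal constant $C_0\ge1$ with the following property. Let $0<a\le\kappa\le1/C_0$. Let $\xi$ and $\zeta$ be centered random vectors in $\R^d$, with $\zeta$ Gaussian, such that for all $j,j'$
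\[
|\xi_j|\le\kappa,\qquad \E\xi_j^2=\E\zeta_j^2=a^2,\qquad |\E\xi_j\xi_{j'}-\E\zeta_j\zeta_{j'}|\le a^2\kappa.
\]
Then, with $\eta=C_0a^2\kappa$,
\[
\E h(z+\zeta)\le\E h(z+\xi-\eta)\qquad\text{for every }z\in\R^d.
\]
\end{lemma}

Since this inequality has no error term and holds for every $z$, it can be applied to one summand after another without any knowledge of the intermediate sums. This gives the next lemma.

\begin{lemma}[Tail Comparison]\label{lem:tail}
Let $V_1,\ldots,V_n$ be i.i.d.\ centered vectors in $\R^d$ with unit variances, covariance matrix $R$ and $|V_{ij}|\le B$. Put $T=\max_jn^{-1/2}\sum_iV_{ij}$. Let $\ell>0$ and $\theta=(B^2\ell/n)^{1/6}$, and suppose $\theta^2\le1/C_0$. Let $G\sim N(0,\Gamma)$, where $\Gamma$ is any correlation matrix with $\max_{j,j'}|\Gamma_{jj'}-R_{jj'}|\le\theta^2$. Then for every $t\in\R$,
\[
\Prob\big(T>t+(C_0+2)\theta\sqrt\ell\,\big)\le\Prob\big(\max_jG_j>t\big)+(d+1)e^{-\ell}.
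\]
\end{lemma}

It remains to bound the cost of moving the Gaussian threshold.

\begin{lemma}[Lowering a Gaussian Threshold]\label{lem:gauss}
Let $M$ be the largest coordinate of a centered Gaussian vector in $\R^d$ with unit variances, and let $\beta\in(0,1)$. If $\Prob(M>t)\le\beta$, $0<\delta<s$ and $s^2\ge2\log(d/\beta)$, then
\[
\Prob(M>t-\delta)\le\beta e^{s\delta}.
\]
\end{lemma}

Appendix \ref{sec:proofs} contains the proofs. Informally, the rate arises as follows. We apply $h$ to $\lambda$ times the normalized sum. Smoothing then displaces the threshold by about $\ell/\lambda$, and the $n$ shifts displace it by about $\lambda^2B/\sqrt n$. The two balance at the value $\theta\sqrt\ell$. Lemma \ref{lem:gauss} contributes another factor $\sqrt\ell$, which gives $\theta\ell=(B^2\ell^7/n)^{1/6}$. Had we bounded the Taylor remainders uniformly and added them, they would have cost $\lambda^3B/\sqrt n$, and the exponent would have been $1/8$.

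\section{FEASIBILITY GUARANTEE}\label{sec:guarantee}

We now apply the lemmas to Algorithm \ref{alg}. Probabilities refer to the validation data, and as in \cite{LZ} we write
\[
\underline\alpha:=1-\max_j\mu_j,\qquad \alpha_{\min}:=\min_k\alpha_k,\qquad \tilde\alpha:=\min\{\alpha_{\min},\,1-\max_k\alpha_k\}.
\]
Taking $\Gamma$ in Lemma \ref{lem:tail} to be a realized sample correlation matrix leads to the following bound.

\begin{theorem}[False Acceptance]\label{thm:false}
There is a universal constant $C_3$ such that, for all candidates and target levels, all $n,r\ge1$ and all $\beta\in(0,1/2)$,
\[
\Prob(F_\beta)\le\beta\exp\bigg\{C_3\Big(\frac{r\log^7(mn/\beta)}{n\tilde\alpha}\Big)^{1/6}\bigg\}.
\]
\end{theorem}

The error here is relative to $\beta$, so the bound stays informative for very small $\beta$. Relative bounds for tests calibrated by a Gaussian maximum are known: Chernozhukov and Chetverikov \cite{CC} derive them, under weaker growth conditions on the dimension, from sharp central limit theorems. In our argument the relative form comes directly from Lemma \ref{lem:gauss}.

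Adding the probability that the candidate with the highest coverage fails to pass, we obtain the theorem of Lam and Zhang in full.

\begin{theorem}[Feasibility Guarantee \cite{LZ}]\label{thm:main}
There are universal constants $C,C_1,C_2>0$ such that, for all candidates and target levels, all $n,r\ge1$ and all $\beta\in(0,1/2)$, Algorithm \ref{alg} satisfies
\begin{align*}
&\Prob\big(\CR(\PI_{j_k^*})\ge1-\alpha_k\text{ for all }k=1,\ldots,K\big)\\
&\qquad\ge1-\beta-C\bigg(\Big(\frac{r\log^7(mn)}{n\tilde\alpha}\Big)^{1/6}+\exp\Big(-C_2n\min\Big\{\epsilon,\frac{\epsilon^2}{\underline\alpha(1-\underline\alpha)}\Big\}\Big)\bigg),
\end{align*}
where $\epsilon=\max\{\alpha_{\min}-\underline\alpha-C_1\sqrt{\log(m/\beta)/n},\,0\}$. One may take $C_1=1$ and $C_2=1/3$.
\end{theorem}

When $\underline\alpha(1-\underline\alpha)=0$, the minimum is read as $\epsilon$. Both theorems are proved in Appendix \ref{sec:proofs}.

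\section{Conclusion}

We have proved the feasibility guarantee of Lam and Zhang with its original dependence on every parameter and without a high-dimensional central limit theorem. The argument treats the error of each Lindeberg replacement as a small displacement of the threshold. The errors from smoothing, from estimating correlations and from estimating variances become displacements of at most the same total order. A single Gaussian change of mean then converts their sum into a probability.

\appendix

\section{Proofs}\label{sec:proofs}

We use Bernstein's inequality \cite[equation (2.10)]{BLM} in the following form. If $Q_1,\ldots,Q_n$ are i.i.d.\ centered real variables with $|Q_i|\le b$ and $\E Q_i^2\le v$, then for $t>0$
\begin{equation}\label{eq:bern}
\Prob\Big(\frac1n\sum_iQ_i\ge t\Big)\le\exp\Big(-\frac{nt^2}{2v+2bt/3}\Big)\le\exp\Big(-\frac n3\min\Big\{\frac tb,\frac{t^2}v\Big\}\Big).
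\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Fix $z$, and write $w=h(1-h)=1/(U+2+U^{-1})$. The weights $p_0=h(z)$ and $p_j=e^{z_j}h(z)$, $1\le j\le d$, sum to one. For $u\in\R^d$ put $u_0=0$ and $\av{f(u)}=\sum_{j=0}^dp_jf(u_j)$. Then
\[
h(z+su)=\frac{p_0}{A(s)},\qquad A(s):=\av{e^{su}}.
\]
For $0\le s\le1$ we have $|A^{(k)}(s)|\le\av{|u|^ke^{|u|}}$, and Jensen's inequality gives $1/A(s)\le\av{e^{-su}}\le\av{e^{|u|}}$. If $f$ and $g$ are nondecreasing functions of $|u|$, with values $f_j$ and $g_j$ at $u_j$, then $\av f\av g\le\av{fg}$, because $\sum_{j,j'}p_jp_{j'}(f_j-f_{j'})(g_j-g_{j'})\ge0$. Using this repeatedly to merge the averages, we get
\[
\Big|\Big(\frac1A\Big)'''\Big|=\Big|-\frac{A'''}{A^2}+\frac{6A'A''}{A^3}-\frac{6(A')^3}{A^4}\Big|\le13\av{|u|^3e^{7|u|}}.
\]
Taylor's theorem on $[0,1]$ therefore gives
\[
\Big|h(z+u)-p_0\Big(1-\av u-\tfrac12\av{u^2}+\av u^2\Big)\Big|\le3p_0\sum_{j=1}^dp_j|u_j|^3e^{7|u_j|}.
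\]

Take expectations with $u=\xi$ and with $u=\zeta$. The expectations of $\av u$ agree in the two cases, as do those of $\av{u^2}$. Those of $\av u^2$ differ by at most $(1-p_0)^2a^2\kappa$. Since $a\le\kappa\le1$, we also have, with $N$ standard normal,
\[
\E\big[|\xi_j|^3e^{7|\xi_j|}\big]\le e^7a^2\kappa,\qquad \E\big[|\zeta_j|^3e^{7|\zeta_j|}\big]\le a^2\kappa\,\E\big[|N|^3e^{7|N|}\big].
\]
As $p_0\sum_{j\ge1}p_j=p_0(1-p_0)=w(z)$, it follows that
\begin{equation}\label{eq:loss}
\E h(z+\zeta)-\E h(z+\xi)\le C_*a^2\kappa\,w(z),\qquad C_*:=1+3e^7+3\E\big[|N|^3e^{7|N|}\big].
\end{equation}

Set $C_0=e^2C_*$. The hypothesis $\kappa\le1/C_0$ gives $\eta\le1$. For $0\le\tau\le\eta$, each coordinate of $\xi-\tau$ lies in $[-2,2]$. Hence $U(z+\xi-\tau)/U(z)\in[e^{-2},e^2]$, and so $w(z+\xi-\tau)\ge e^{-2}w(z)$. Consequently
\begin{equation}\label{eq:gain}
h(z+\xi-\eta)-h(z+\xi)=\int_0^\eta w(z+\xi-\tau)\,d\tau\ge e^{-2}\eta\,w(z)=C_*a^2\kappa\,w(z).
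\end{equation}
Taking expectations in \eqref{eq:gain} and comparing with \eqref{eq:loss} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Put $S=n^{-1/2}\sum_iV_i$ and
\[
\lambda=\sqrt\ell/\theta,\qquad a=\lambda/\sqrt n,\qquad \kappa=aB=\theta^2.
\]
Unit variances force $B\ge1$, so $a\le\kappa$. Let $\xi_i=aV_i$, and let $\zeta_1,\ldots,\zeta_n$ be independent copies of $aG$, independent of the $\xi_i$. Each pair $(\xi_i,\zeta_i)$ satisfies the hypotheses of Lemma \ref{lem:step}, and $n\eta=C_0\lambda^2\theta^2=C_0\ell$.

In $\E h(\sum_i\zeta_i-\lambda t-\ell)$, replace the $\zeta_i$ by $\xi_i-\eta$ one at a time. By Lemma \ref{lem:step}, applied conditionally on the other summands, no replacement decreases the expectation. Since $\sum_i\zeta_i$ has the law of $\lambda G$,
\[
\E h\big(\lambda(G-t)-\ell\big)\le\E h\big(\lambda(S-t)-(C_0+1)\ell\big).
\]
Let $t'=t+(C_0+2)\ell/\lambda=t+(C_0+2)\theta\sqrt\ell$. The left integrand is at least $1-de^{-\ell}$ when $\max_jG_j\le t$, and the right integrand is at most $e^{-\ell}$ when $T>t'$. As $0\le h\le1$, we obtain
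\[
\Prob\big(\max_jG_j\le t\big)-de^{-\ell}\le\Prob(T\le t')+e^{-\ell}.
\]
Passing to complements gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Write $M=\max_jv_j^\top g$, where $g\sim N(0,I_d)$ and the $v_j$ are unit vectors. Partition $\R^d$ into sets $D_1,\ldots,D_d$, with $z\in D_j$ when $j$ is the smallest index that maximizes $v_j^\top z$. Adding $\delta v_j$ to $z$ raises $v_j^\top z$ by $\delta$ and every other $v_{j'}^\top z$ by at most $\delta$, so it maps $D_j$ into itself. The law of $g+\delta v_j$ has density $z\mapsto e^{\delta v_j^\top z-\delta^2/2}$ with respect to that of $g$. Hence
\begin{align*}
\Prob(g\in D_j,\ M>t-\delta)&\le\Prob\big(g+\delta v_j\in D_j,\ v_j^\top(g+\delta v_j)>t\big)\\
&=\E\big[e^{\delta M-\delta^2/2}\,\mathbf 1\{g\in D_j,\ M>t\}\big].
\end{align*}
Sum over $j$ and apply H\"older's inequality. Since $\E e^{sM}\le de^{s^2/2}\le\beta e^{s^2}$,
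\[
\Prob(M>t-\delta)\le\E\big[e^{\delta M}\mathbf 1\{M>t\}\big]\le\big(\E e^{sM}\big)^{\delta/s}\beta^{1-\delta/s}\le\beta e^{s\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:false}]
Write $q=q_{1-\beta}$. We first record that
\begin{equation}\label{eq:basic}
0\le q\le\sqrt{2\log(m/\beta)},\qquad \frac{\mu_j(1-\mu_j)}r\le\sigma_j^2\le\mu_j(1-\mu_j).
\end{equation}
The bounds on $q$ follow from $\beta<1/2$ and from a union bound over at most $m$ standard normal variables. The upper bound on $\sigma_j^2$ follows from $W_{ij}^2\le W_{ij}$. For the lower bound, let $p=\E[W_{ij}\mid x_i]$. Conditional independence of the replications gives $\E W_{ij}^2=\frac1r\E p+(1-\frac1r)\E p^2\ge\frac1r\mu_j+(1-\frac1r)\mu_j^2$, and we subtract $\mu_j^2$.

Now put
\[
\ell=\log(mn/\beta),\qquad B^2=4r/\tilde\alpha,\qquad \theta=(B^2\ell/n)^{1/6},\qquad c=1/(C_0+12).
\]
It suffices to show that $\Prob(F_\beta)\le\beta e^{2\theta\ell/c}$. If $\theta>c$, the right side exceeds $\beta e^\ell\ge1$, so we assume $\theta\le c$. Since $B^2\ell>1$, this forces $n\ge2$. Hence $\ell\ge1$ and $\theta\ell\ge1/n$.

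\smallskip
\emph{Step 1: Candidates with low coverage.} All target levels lie in $[\tilde\alpha,1-\tilde\alpha]$. A candidate with $\mu_j\le\tilde\alpha/2$ can thus pass only if $\hat\mu_j-\mu_j\ge\tilde\alpha/2$. Apply \eqref{eq:bern} with $b=1$ and $t=v=\tilde\alpha/2$, and note that $n\tilde\alpha=4r\ell/\theta^6\ge6\ell$. The probability that any such candidate passes is at most $me^{-n\tilde\alpha/6}\le me^{-\ell}=\beta/n$.

Every other false acceptance implies the event
\[
F':=\{\sqrt n(\hat\mu_j-\mu_j)>q\hat\sigma_j\text{ for some }j\in J\},\qquad J:=\{j:\tilde\alpha/2<\mu_j<1-\tilde\alpha\}.
\]
We may assume that the deterministic set $J$ is nonempty. For $j\in J$, \eqref{eq:basic} gives $\sigma_j^2\ge\tilde\alpha/(4r)=B^{-2}$. The vectors $V_i=((W_{ij}-\mu_j)/\sigma_j)_{j\in J}$ are therefore as in Lemma \ref{lem:tail}, with $d=|J|\le m$. Define $R$ and $T$ as in that lemma.

\smallskip
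\emph{Step 2: The sample correlations.} Let $E$ be the event that, for all $j,j'\in J$, the sample means of $V_{ij}$ and of $V_{ij}V_{ij'}$ are within $3\theta^3$ of their expectations. There are at most $2m^2$ such means. Both tails of each are covered by \eqref{eq:bern} with $b=2B^2$, $v=B^2$ and $t=3\theta^3\le1/2$, for which the minimum in \eqref{eq:bern} equals $9\ell/n$. Thus
\[
\Prob(E^c)\le4m^2e^{-3\ell}\le4\beta/n.
\]
On $E$, the sample covariances $\hat R_{jj'}=\hat\Sigma_{jj'}/(\sigma_j\sigma_{j'})$ of the $V_i$ satisfy
\[
|\hat R_{jj'}-R_{jj'}|\le3\theta^3+9\theta^6\le\theta^2/2,
\]
because $\theta\le1/12$. Hence the ratios $s_j=\hat\sigma_j/\sigma_j=\hat R_{jj}^{1/2}$ and the products $s_js_{j'}$ are all within $\theta^2/2$ of one. In particular $\hat\sigma_j>0$ for $j\in J$, and the sample correlations $\hat\Gamma_{jj'}=\hat R_{jj'}/(s_js_{j'})\in[-1,1]$ satisfy
\begin{equation}\label{eq:corr}
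|\hat\Gamma_{jj'}-R_{jj'}|\le|\hat\Gamma_{jj'}|\,|1-s_js_{j'}|+|\hat R_{jj'}-R_{jj'}|\le\theta^2.
\end{equation}
Moreover, since $0\le q\le\sqrt{2\ell}$,
\begin{equation}\label{eq:T}
T>q(1-\theta^2/2)\ge q-\theta\sqrt\ell\qquad\text{on }E\cap F'.
\end{equation}

\smallskip
\emph{Step 3: The random threshold.} Let $H(t)=\Prob(T>t)$, which is a deterministic function. Fix one data set in $E$, so that $q$ and $\hat\Gamma$ are constants, and let $M$ be the largest coordinate of a $N(0,\hat\Gamma)$ vector. Then $M$ has the law of $\max_{j\in J}Z_j/\hat\sigma_j$, which is at most the maximum that defines $q$. Hence $\Prob(M>q)\le\beta$.

Let $\delta=(C_0+3)\theta\sqrt\ell$ and $s=\sqrt{2\ell}$. Our choice of $c$ ensures $\theta^2\le1/C_0$ and $\delta<s$. By \eqref{eq:corr} we may apply Lemma \ref{lem:tail} with $\Gamma=\hat\Gamma$ and $t=q-\delta$. Followed by Lemma \ref{lem:gauss}, it gives
\[
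H(q-\theta\sqrt\ell)\le\Prob(M>q-\delta)+2me^{-\ell}\le\beta e^{\sqrt2(C_0+3)\theta\ell}+2\beta/n=:\gamma.
\]
This holds for every data set in $E$, and $\gamma$ does not depend on the data.

We claim that $\Prob(E\cap F')\le\gamma$. This is clear if $\gamma\ge1$. Otherwise $t_*=\min\{t:H(t)\le\gamma\}$ exists by right-continuity and is deterministic. The last display shows that $q-\theta\sqrt\ell\ge t_*$ throughout $E$. By \eqref{eq:T}, $\Prob(E\cap F')\le\Prob(T>t_*)\le\gamma$, as claimed.

Adding the bounds from the three steps and using $1/n\le\theta\ell$, we conclude that
\[
\Prob(F_\beta)\le\beta\big(e^{\sqrt2(C_0+3)\theta\ell}+7/n\big)\le\beta e^{(\sqrt2(C_0+3)+7)\theta\ell}\le\beta e^{2\theta\ell/c}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $C_1=1$ and $C_2=1/3$. Let $\rho=(r\log^7(mn)/(n\tilde\alpha))^{1/6}$, and let $\omega$ denote the exponential term in the statement. For $C\ge2$ the claim is trivial if $\rho\ge1$. It is also trivial if $\epsilon=0$ or $n\le2$, since then $\omega\ge e^{-2/3}>1/2$. We therefore assume $\rho<1$, $\epsilon>0$ and $n\ge3$. In particular $1/n\le\rho$.

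Let $\beta'=\max\{\beta,1/n\}<1/2$. Since $q_{1-\beta'}\le q_{1-\beta}$, we have $F_\beta\subset F_{\beta'}$. Also $\log(mn/\beta')\le2\log(mn)$. Theorem \ref{thm:false} and convexity of the exponential give
\[
\Prob(F_\beta)\le\beta'e^{3C_3\rho}\le\beta'+(e^{3C_3}-1)\rho\le\beta+e^{3C_3}\rho.
\]

Next, fix a candidate $j$ with $\mu_j=1-\underline\alpha$. By \eqref{eq:basic} and $\hat\sigma_j\le1/2$, its margin is at most $\sqrt{\log(m/\beta)/n}$. If it fails to pass some level, then
\[
\hat\mu_j<1-\alpha_{\min}+\sqrt{\log(m/\beta)/n}=\mu_j-\epsilon.
\]
By \eqref{eq:bern} with $b=1$ and $v=\underline\alpha(1-\underline\alpha)$, this event has probability at most $\omega$.

Outside this event and $F_\beta$, every level is passed by some candidate, and every candidate that passes a level attains it. The algorithm thus succeeds with probability at least $1-\beta-e^{3C_3}\rho-\omega$, which proves the theorem with $C=\max\{2,e^{3C_3}\}$.
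\end{proof}

\end{document}
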